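# Memory Traces in Noisy Environments: A Sharp Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are noisy, an agent must remember many of them, and learning with a window becomes exponentially expensive. We determine how much of this cost can be avoided with memory traces, the exponential moving averages of Eberhard et al. (2025). The answer depends on the largest log-likelihood ratio $\delta$ of the emissions and on a sector constant $S$ of the transitions, which equals one for lazy reversible chains. A window of length $m$ carries *evidence* $A=m\delta^2$. For $A\ge1$, we prove that a fixed bank of $O(SA^2/\epsilon)$ traces matches the return error of this window to within $\epsilon$, whatever the number of states, the mixing time and the discount factor. We also prove a converse for all linear memories: the least achievable logarithm of the metric entropy is $\min\{m,SA^2/\epsilon\}$, up to a logarithmic factor. Consequently, in broad classes of environments, including overcomplete ones, traces approximate the full-history value function with metric entropy $O(\log(1/\delta))$, whereas every useful window has metric entropy $\exp(\Omega(\delta^{-2}))$.

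## 1 Introduction

A noisy observation says little about the hidden state. Suppose that one observation changes the log-odds between two states by at most $\delta$. The information in the last $m$ observations is then at most of order
$$A\doteq m\delta^2,$$
which we call the *evidence* of the window. A window gives a constant improvement in value prediction only once $A$ is of order one. By then, the functions of the window form a class of metric entropy $\exp(\Omega(\delta^{-2}))$.

Eberhard et al. (2025) proposed replacing the window by the memory trace $z_t=\lambda z_{t-1}+(1-\lambda)y_t$. They proved an exponential advantage in the T-maze, and found numerically that slow forgetting suits a noisy two-state model. They left open which properties of the transitions and emissions make an environment solvable by Lipschitz functions of traces. The difficulty is that the Bayes filter is nonlinear and depends on the order of the observations, which averaging blurs.

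We answer the worst-case form of this question. Besides $\delta$, the relevant property is a *sector constant* $S$, which measures how much the hidden chain can oscillate before it dissipates. Ask for one memory that matches the length-$m$ window, to within return error $\epsilon$, in all environments with given $\delta$ and $S$. Up to a logarithmic factor, the best linear memory has
$$\log(\text{metric entropy})\;\asymp\;\min\Bigl\{m,\ \frac{SA^2}{\epsilon}\Bigr\}.\tag{1}$$

The first term is the cost of the window. The second is attained by traces with forgetting factors $e^{-1/m},e^{-2/m},\dots$, chosen without knowledge of the model (Theorem 5.2). Complex eigenvalues, dense recurrences and additional dimensions cannot improve on it (Theorem 5.4). Thus the cost of a window is set by its length, and the cost of traces by its evidence. The advantage begins when $Sm\delta^4$ falls below $\epsilon$.

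The upper bound rests on a concentration inequality that needs no mixing assumption. It implies that observations carry little information about rapid fluctuations of the hidden signal. We use this to construct a statistically close model in which smooth averages of the window are an exactly sufficient statistic.

## 2 Related work

The closest work after Eberhard et al. (2025) is that of Zhao et al. (2026). From a known model, they build linear filters that are exact for deterministic transitions and rate-optimal for decoding under nearly deterministic ones. Pambukyan and Nersisyan (2026) compare moving averages with the Bayes filter under rare switching. Our bounds are nonasymptotic, allow any mixture of time scales, and use a memory that does not depend on the model. Fixed memories also perform well empirically (Wang et al., 2026).

Linear filter banks with nonlinear readouts are universal approximators (Boyd and Chua, 1985), and polynomial summaries of the past underlie modern state-space models (Gu et al., 2020). In nonlinear filtering, finitely many linear functionals of the observations appear in chaos expansions (Lototsky et al., 1997) and in block averaging (Zhang and Zhou, 2026). Those error bounds depend on the signal model, and they do not identify the optimal number of functionals. Guarantees for windows (Sharan et al., 2018; Golowich et al., 2023) complement ours, since they supply a length $m$ to which (1) can be applied.

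Existing memory lower bounds concern linear readouts (Ran-Milo et al., 2026) or the number of labels a controller must retain (Kutay et al., 2026). Ours allows nonlinear readouts, and its target is a single bit. It adapts ideas from the communication complexity of detecting correlations (Dagan and Shamir, 2018; Hadar et al., 2019).

## 3 Preliminaries

**Environments.** An environment $\mathcal E$ is a stationary hidden Markov model $(x_t,y_t)_{t\in\mathbb Z}$ with finite state space $\mathcal X$ and finite, one-hot observation space $\mathcal Y$. It has transition matrix $P$, stationary law $\pi>0$, emission laws $O_x$, rewards $r(x,y)$ and discount factor $\gamma\in[0,1)$. We index the past by lags, $X_t\doteq x_{-t}$ and $Y_t\doteq y_{-t}$. The history is $h=(Y_0,Y_1,\dots)$.

**Offline on-policy evaluation.** The return is $R=\sum_{t\ge1}\gamma^{t-1}r(x_t,y_t)$. Define
$$V(x)\doteq\mathbb E[R\mid x_1=x],\qquad v\doteq\mathbb E[V(x_1)\mid h],\qquad v_m\doteq\mathbb E[V(x_1)\mid Y_0,\dots,Y_{m-1}].$$
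We shift and scale the rewards so that $V\in[0,1]$. Writing $\|\cdot\|$ for the $L^2$ norm, the return error of an estimate $f$ is
$$\mathcal R_{\mathcal E}(f)\doteq\tfrac12\|f-R\|^2=\mathcal R_{\mathcal E}(v)+\tfrac12\|f-v\|^2.\tag{2}$$
For a class $\mathcal F$, let $\mathcal R_{\mathcal E}(\mathcal F)$ be the infimum of this error. The metric entropy $H_\eta(\mathcal F)$ is the logarithm of its sup-norm covering number at scale $\eta\in(0,\frac12)$.

As in Eberhard et al. (2025, Theorem 5.1), metric entropy is our measure of complexity. If returns and estimates lie in an interval of length $\Delta$, then (2) and Hoeffding's inequality show that $O(\Delta^4H_\epsilon(\mathcal F)/\epsilon^2)$ trajectories suffice to reach error $\mathcal R_{\mathcal E}(\mathcal F)+O(\epsilon)$ with constant probability.

**Windows, traces and linear memories.** The class $\mathcal F_m$ contains all $[0,1]$-valued functions of $(Y_0,\dots,Y_{m-1})$. Its metric entropy is $\Theta(|\mathcal Y|^m)$. The memory trace is $z_\lambda(h)=(1-\lambda)\sum_t\lambda^tY_t$.

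More generally, a *linear memory* is a map $\Phi(h)=\sum_{t\ge0}\phi_t(Y_t)$ into a Banach space, with $\sum_t\max_y\|\phi_t(y)\|<\infty$. This includes banks of traces, stacked frames and all stable recurrences $z_t=Wz_{t-1}+\phi(y_t)$. We set
$$\mathcal F_\Phi\doteq\{g\circ\Phi\mid g\text{ is 1-Lipschitz with values in }[0,1]\}.$$
Other Lipschitz constants are obtained by rescaling $\Phi$. By Eberhard et al. (2025, Theorem 5.5 and its proof), a multiple $\Phi$ of the single trace $z_{1/4}$ satisfies
$$\mathcal F_m\subset\mathcal F_\Phi,\qquad \log H_\eta(\mathcal F_\Phi)\le C\,(m+\log(1/\eta))\log|\mathcal Y|.\tag{3}$$
Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Two explicit parameters.** The emissions have *strength* at most $\delta$ if they are positive and
$$\log\frac{O_x(y)}{O_{x'}(y)}\le\delta\quad\text{for all }x,x',y.$$
On $L^2(\pi)$, let $\mathcal D(f)\doteq\|f\|^2-\|Pf\|^2$. The *sector constant* is the least $S\ge1$ such that
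$$|\langle f,g-Pg\rangle|\le S\sqrt{\mathcal D(f)\mathcal D(g)}\quad\text{for all }f,g.\tag{4}$$
We write $\mathfrak E(\delta,S)$ for the environments with strength at most $\delta$ and sector constant at most $S$. Condition (4) is a discrete form of the classical sector condition, and the following facts are versions of standard ones (Komorowski et al., 2012).

**Lemma 3.1.** *If $P$ is normal and its eigenvalues satisfy $|1-\mu|\le S(1-|\mu|^2)$, then (4) holds. In particular, reversible chains with nonnegative spectrum have $S=1$. Any chain with $P(x,x)\ge a>0$ for all $x$ has $S\le\max\{1,|\mathcal X|/(4a)\}$.*

*Proof.* See Appendix A. ∎

**Information.** We write $\mathrm I$ for mutual information and $d_H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. We use Pinsker's inequality, the Donsker–Varadhan formula and the subadditivity of entropy (Boucheron et al., 2013, Chapter 4).

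Fix one emission law $q$. For $a\in\mathbb R^{\mathcal Y}$, let $|a|$ be the sup-norm and let $q_a(y)\propto q(y)e^{a(y)}$. Then $\mathrm{KL}(q_a\|q)\le|a|^2/2$. Moreover, $O_x=q_{\theta(x)}$, where $\theta(x)=\log(O_x/q)$ satisfies $|\theta(x)|\le\delta$. For a sequence of such vectors, put $\|Z\|_*^2\doteq\sum_t|Z_t|^2$.

## 4 The order of weak observations

We first show that the order of nearby observations matters little. The starting point is a Hoeffding inequality in which cancellation replaces the spectral gap. Its proof begins with the usual reduction to an operator norm (Lezaud, 1998; Fan et al., 2021).

**Lemma 4.1 (Cancellation).** *Consider finitely many disjoint time intervals, each of length at most $B$. Let $w_t:\mathcal X\to\mathbb R$ satisfy $\sum_{t\in I}w_t\equiv0$ on each interval $I$. Then*
$$\mathbb E\exp\sum_tw_t(x_t)\le\exp\Bigl(8SB\sum_t\|w_t\|_\infty^2\Bigr).$$

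*Proof.* The expectation is $\langle1,\Pi1\rangle$, where $\Pi$ is a product of copies of the contraction $P$ and one operator $T=Pe^{w_1}\cdots Pe^{w_b}$ for each interval. With $a^2=b\sum_{t=1}^b\|w_t\|_\infty^2$, it suffices to prove $\|T\|\le e^{8Sa^2}$. Since $\|T\|\le e^a$, we may assume $a\le1$.

Expand $T=P^b+T_1+T_2$, where $T_1=\sum_tP^tw_tP^{b-t}$. Then $\|T_1\|\le a$ and $\|T_2\|\le e^a-1-a\le a^2$. For a unit vector $g$, put
$$g_j=P^jg,\qquad D_j=\mathcal D(g_j),\qquad d=\sum_{j<b}D_j=1-\|g_b\|^2.$$
We have
$$\|Tg\|^2\le1-d+2\langle g_b,T_1g\rangle+6a^2.\tag{5}$$

The operator $\mathrm{Id}-(P^t)^*P^t$ lies between $0$ and $\mathrm{Id}$. Hence
$$\|g_{b-t}-(P^t)^*g_b\|^2\le\|g_{b-t}\|^2-\|g_b\|^2\le d,$$
which gives $\langle g_b,T_1g\rangle\le a\sqrt d+\sum_t\langle g_{b-t},w_tg_{b-t}\rangle$.

For $i,j<b$, telescoping and (4) yield
$$\|g_i-g_j\|^2\le S\bigl(\sqrt{D_i}+\sqrt{D_j}\bigr)\sum_{l<b}\sqrt{D_l}.$$
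If $\bar g$ is the mean of $g_0,\dots,g_{b-1}$, averaging over $i$ and $j$ shows that $b^{-1}\sum_{j<b}\|g_j-\bar g\|^2\le Sd$. Since $\sum_t\langle\bar g,w_t\bar g\rangle=0$,
$$\sum_t\langle g_{b-t},w_tg_{b-t}\rangle\le2\sum_t\|w_t\|_\infty\|g_{b-t}-\bar g\|\le2a\sqrt{Sd}.$$
Thus (5) is at most $1-d+6a\sqrt{Sd}+6a^2\le1+15Sa^2$. ∎

Concentration limits how far side information can move a conditional mean, as in Russo and Zou (2016). A subscript $I$ denotes an average over the interval $I$.

**Lemma 4.2 (Smooth posteriors).** *Let $X=(X_0,\dots,X_{m-1})$, let $U$ be any finite random variable, and put $\mu_t=\mathbb E[\theta(X_t)\mid U]$. For disjoint intervals $I\subset[0,m)$ of length at most $B$,*
$$\mathbb E\sum_I\sum_{t\in I}|\mu_t-\mu_I|^2\le128\,SB\delta^2\,\mathrm I(U;X).$$

*Proof.* Fix $U=u$, and let $Q$ be the double sum. For $s>0$, choose $a_t$ with $\|a_t\|_1=s|\mu_t-\mu_I|$ and $\langle a_t,\mu_t-\mu_I\rangle=s|\mu_t-\mu_I|^2$. Put $w_t=\langle a_t-a_I,\theta\rangle$.

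These functions sum to zero on each interval. They satisfy $\sum_t\|w_t\|_\infty^2\le4\delta^2s^2Q$ and $\mathbb E[\sum_tw_t(X_t)\mid u]=sQ$. By Donsker–Varadhan and Lemma 4.1,
$$\mathrm{KL}(\mathbb P_{X|u}\|\mathbb P_X)\ge(s-32SB\delta^2s^2)Q.$$
Optimize over $s$ and average over $u$. ∎

Now let $m=NB$, and divide the lags into blocks $I_k=[(k-1)B,kB)$. For a sequence $\Theta=(\Theta_t)_{t<m}$, let $\bar\Theta$ be obtained by averaging within each block. The next result is a discrete analogue of the log-Sobolev approach to dimension reduction (Zahm et al., 2022).

**Lemma 4.3 (Averaging).** *Let a bit $\beta$ and a sequence $\Theta$ be functions of a finite random variable $\omega$. Suppose that $|\Theta_t|\le\delta$ and $B\delta^2\le1$. Let $\mathbb P_\Theta$ be the law of $(\beta,Y)$ when, given $\omega$, the observations $Y_t\sim q_{\Theta_t}$, $t<m$, are independent. Then*
$$d_H^2(\mathbb P_\Theta,\mathbb P_{\bar\Theta})\le C\,\mathbb E\bigl\|\mathbb E[\Theta-\bar\Theta\mid\beta,Y]\bigr\|_*^2+CN(B\delta^2)^2,$$
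*where the expectations refer to the model generated by $\Theta$.*

*Proof.* See Appendix A. ∎

The signal may fluctuate strongly inside a block. Only the posterior mean of these fluctuations enters the bound, and Lemma 4.2 controls it.

It remains to connect blocks to traces. For this we approximate step functions by sums of exponentials, using a Jackson-type kernel.

**Lemma 4.4 (Steps from traces).** *Let $m=NB$, let $p\ge1$ be odd, and put $t_k=kB-\frac12$. There are functions $G_1,\dots,G_N:\mathbb N_0\to[0,1]$ in the span of $t\mapsto e^{-jt/m}$, $1\le j\le6p$, such that*
$$\bigl|G_k(t)-\mathbf 1\{t<kB\}\bigr|\le C\bigl(1+p|t-t_k|/m\bigr)^{-5}\quad\text{for all }t\ge0.$$

*Proof.* See Appendix A. ∎

## 5 Complexity of offline on-policy evaluation

Let $\beta$ be a bit whose conditional mean, given the whole trajectory, is $V(x_1)$. Then $v$ and $v_m$ are posterior probabilities of $\beta=1$. We begin with the cost of windows.

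**Lemma 5.1.** *In every environment of strength at most $\delta$, we have $\|v_{m+k}-v_m\|^2\le k\delta^2/4$.*

*Proof.* By Pinsker's inequality, the left side is at most half the conditional information that the $k$ additional observations carry about $\beta$. Comparing their law with $q^{\otimes k}$ bounds this information by $k\delta^2/2$. ∎

By (2), a window that improves on the best constant estimate by $\epsilon$ therefore has length at least $8\epsilon/\delta^2$.

### 5.1 Upper bound: a fixed bank of traces

**Theorem 5.2 (Window to traces).** *Let $m=NB$. There is a linear memory $\Phi=(\Phi_1,\dots,\Phi_N)$, with values in $(\mathbb R^{N|\mathcal Y|},\|\cdot\|_1)$, with the following properties. Each $\Phi_k$ is a linear combination of the traces with forgetting factors*
$$\lambda_j=e^{-j/m},\qquad 1\le j\le CN,$$
*and the coefficients depend only on $N$ and $B$. For all $\delta$, $S$ and $\mathcal E\in\mathfrak E(\delta,S)$, with $A=m\delta^2$,*
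$$\mathcal R_{\mathcal E}(\mathcal F_\Phi)\le\mathcal R_{\mathcal E}(\mathcal F_m)+\frac{CA}{N}\bigl(S(A+1)+|\mathcal Y|\bigr).$$
*Moreover, $\log H_\eta(\mathcal F_\Phi)\le CN|\mathcal Y|\log(m|\mathcal Y|/\eta)$.*

*Proof.* **The memory.** Take $G_k$ from Lemma 4.4 and set $\Phi_k(h)=\sum_{t\ge0}G_k(t)Y_t$. This is a linear combination of the first $6p$ traces.

Let $E$ be the $m\times N$ matrix with entries $G_k(t)-\mathbf 1\{t<kB\}$. Let $\bar E$ be the $N\times N$ matrix obtained by averaging its rows over blocks. Lemma 4.4 bounds $|\bar E_{jk}|$ by a function of $j-k$ whose sum over $\mathbb Z$ is at most $CN/p$. We choose an odd $p\in[N,CN]$ so that all absolute row and column sums of $\bar E$ are at most $\frac14$. The absolute row sums of $E$ are then at most $C$, and its absolute column sums are at most $CB$.

The range of $\Phi$ lies in $[0,Cm]^{N|\mathcal Y|}$. Cover this cube by $(CmN|\mathcal Y|/\eta)^{N|\mathcal Y|}$ balls of radius $\eta/2$, and round the readout at each center to precision $\eta/2$. This proves the entropy bound.

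The error bound is trivial unless $A/N=B\delta^2\le c$, which we now assume.

**A surrogate signal.** Let $\Theta_t=\theta(X_t)$, and let $b=(b_1,\dots,b_N)$ be its block means. Write $(\nabla b)_k=b_k-b_{k+1}$, with $b_{N+1}=0$. Define
$$d\doteq(\mathrm{Id}+\nabla\bar E)^{-1}\nabla b,\qquad\Theta'_t\doteq\sum_kG_k(t)d_k\quad(t<m).$$
By the Neumann series, the inverse exists and has absolute row and column sums at most $2$. In particular, $|d_k|\le4\delta$.

The block means $b'$ of $\Theta'$ satisfy $\nabla b'=d+\nabla\bar Ed=\nabla b$, so $b'=b$. Hence
$$\bar\Theta'=\bar\Theta,\qquad\Theta'-\bar\Theta'=Ed-\overline{Ed},\qquad|\Theta'_t|\le C\delta.\tag{6}$$

**The two models are close.** Let $U=(\beta,Y)$, where the window $Y$ is generated by either $\Theta$ or $\Theta'$. In both cases,
$$\mathrm I(U;X)\le\log2+Cm\delta^2\le C(A+1).$$
Put $\xi\doteq S(A+1)A/N$. Lemma 4.2 gives
$$\mathbb E\|\mathbb E[\Theta-\bar\Theta\mid U]\|_*^2\le C\xi.$$

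For $J=I_k\cup I_{k+1}$, we have $B|\mu_{I_k}-\mu_{I_{k+1}}|^2\le2\sum_{t\in J}|\mu_t-\mu_J|^2$. Apply Lemma 4.2 to these double blocks, separately for even and odd $k<N$. Together with $B|b_N|^2\le A/N$, this gives
$$B\,\mathbb E\|\mathbb E[\nabla b\mid U]\|_*^2\le C\xi.$$
The maps from $\nabla b$ to $d$ and from $d$ to $\Theta'-\bar\Theta'$ are deterministic and linear. By (6) and Schur's test,
$$\mathbb E\|\mathbb E[\Theta'-\bar\Theta'\mid U]\|_*^2\le C\xi.$$

Now apply Lemma 4.3 to both signals, with $\omega=(\beta,X)$ and with $C\delta$ in place of $\delta$. Their block averages agree, so the triangle inequality yields
$$d_H^2(\mathbb P_\Theta,\mathbb P_{\Theta'})\le C\xi.\tag{7}$$

**The readout.** In the surrogate model, the likelihood of the window relative to $q^{\otimes m}$ is
$$\exp\Bigl(\sum_k\langle d_k,\Phi^0_k\rangle-\psi\Bigr),\qquad\Phi^0_k\doteq\sum_{t<m}G_k(t)Y_t,$$
where the normalizer $\psi$ depends only on $X$. The posterior probability of $\beta=1$ is therefore $f_0=F(\Phi^0)$, where
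$$F(\varphi)\doteq\frac{\mathbb E[\beta\exp(\sum_k\langle d_k,\varphi_k\rangle-\psi)]}{\mathbb E[\exp(\sum_k\langle d_k,\varphi_k\rangle-\psi)]}.$$
Each partial derivative of $F$ is a covariance between $\beta$ and a coordinate of some $d_k$. Thus $F$ is $2\delta$-Lipschitz, and $2\delta\le1$.

For each window $y$, let $a$ and $a'$ be the vectors of square roots of $\mathbb P_\Theta(\cdot,y)$ and $\mathbb P_{\Theta'}(\cdot,y)$. In the Euclidean norm,
$$\|a\|\,|v_m(y)-f_0(y)|\le\|a\|\,\Bigl\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Bigr\|\le2\|a-a'\|.$$
Squaring, summing and using (7), we obtain $\|f_0-v_m\|^2\le C\xi$ in the true environment.

**Older observations.** The traces also see lags beyond the window. Define
$$\Phi^j_k\doteq\Phi^0_k+\sum_{m\le t<m+jB}G_k(t)(Y_t-q),\qquad f_j\doteq F(\Phi^j).$$
The $f_j$ converge uniformly to a function $f=F(\Phi-\text{const})\in\mathcal F_\Phi$.

On the block $I_{N+j}$, we have $G_k\le C(N+j-k)^{-5}$. Split $Y_t-q$ into the conditionally independent, centered term $Y_t-O_{X_t}$ and a term of $\ell^1$ norm at most $2\delta$. The $L^2$ norm of $\|\Phi_k^j-\Phi_k^{j-1}\|_1$ is then at most $C(N+j-k)^{-5}(\sqrt{|\mathcal Y|B}+B\delta)$. Summing over $k$ and using $B\delta^2\le1$,
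$$\|f_j-f_{j-1}\|\le Cj^{-4}\sqrt{|\mathcal Y|A/N}.\tag{8}$$

Since $f_j$ depends only on the last $m+jB$ observations, (2) gives
$$2\bigl(\mathcal R_{\mathcal E}(f)-\mathcal R_{\mathcal E}(\mathcal F_m)\bigr)=\|f-v_m\|^2-2\sum_{j\ge1}\langle f_j-f_{j-1},\,v_{m+jB}-v_m\rangle.$$
By (8), the first term is at most $C(\xi+|\mathcal Y|A/N)$. By (8) and Lemma 5.1, the sum is at most $C\sqrt{|\mathcal Y|}A/N$ in absolute value. ∎

For fixed $\mathcal Y$ and $A\ge1$, error $\epsilon$ is reached with $N=O(SA^2/\epsilon)$. If $N\le m$, we round $m$ up to a multiple of $N$, which at most doubles $A$. Otherwise we use (3). This proves the upper bound in (1), with a factor $\log(m/\epsilon)$.

We next compare traces with the entire history.

**Corollary 5.3 (History to traces).** *Fix $\mathcal Y$. Let $\delta\le1$, $\epsilon\le\frac12$, $\kappa\ge1$ and $|\mathcal X|\ge2$. Consider the environments in $\mathfrak E(\delta,S)$ on $\mathcal X$ that satisfy one of the following conditions.*

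*(a) For all state distributions $\mu,\mu'$, we have $\|\sum_x(\mu_x-\mu'_x)O_x\|_1\ge(\delta/\kappa)\|\mu-\mu'\|_1$.*

*(b) Rewards depend only on the observation and span at most $(1-\gamma)/\delta$, and $1+2\delta^2/(1-\gamma)\le\kappa^2$.*

*There is one class $\mathcal F$ of Lipschitz functions of*
$$K=O\bigl(S\kappa^4\epsilon^{-3}\log^2|\mathcal X|\bigr)$$
*traces such that $\mathcal R_{\mathcal E}(\mathcal F)\le\mathcal R_{\mathcal E}(v)+\epsilon$ in all these environments, and*
$$H_\eta(\mathcal F)\le(K/\eta)^{O(K)}+O(\log(1/\delta)).$$

*Proof.* See Appendix A. ∎

In (a), $\kappa$ is a condition number of the emissions, and the discount factor is arbitrary. Condition (b) needs no observability, so it covers overcomplete environments with horizons up to order $\delta^{-2}$. Its bound on the rewards is the scaling that guarantees that $V$ spans at most one. By Lemma 3.1, both cases apply to every lazy chain.

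For example, take the two-state model of Eberhard et al. (2025) with switching probability $\delta^2$, error probability $\frac12-\frac\delta8$ and $V(x)=x$. For small $\delta$, we have $S=1$ and $\kappa=4$. The state has correlation bounded away from zero with the sum of the last $\lfloor\delta^{-2}\rfloor$ observations, so memory remains valuable as $\delta\to0$. For a small fixed $\epsilon$, windows need metric entropy $\exp(\Omega(\delta^{-2}))$ by Lemma 5.1, while traces need $O(\log(1/\delta))$.

### 5.2 Lower bound: all linear memories

One might hope that evidence $A$ could be stored at a cost linear in $A$. The next result shows that the square, the factor $S$ and the factor $1/\epsilon$ are all necessary.

**Theorem 5.4 (Square law).** *There is an absolute constant $c>0$ with the following property. Let $|\mathcal Y|=2$, $\delta\le1$, $A=m\delta^2\ge1$, $S\ge1$ and $0<\epsilon\le c$. Suppose that a linear memory $\Phi$ satisfies*
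$$\mathcal R_{\mathcal E}(\mathcal F_\Phi)\le\mathcal R_{\mathcal E}(\mathcal F_m)+\epsilon\quad\text{for all }\mathcal E\in\mathfrak E(\delta,S).$$
*Then*
$$\log H_{c\sqrt\epsilon}(\mathcal F_\Phi)\ge c\min\{m,SA^2/\epsilon\}-1.$$
*For $S=1$, a single reversible environment forces this bound, so it also holds for memories tuned to that environment.*

*Proof.* The value is determined by whether a faint oscillation is present. Its sign is random and persists for about $\ell$ steps, so it can be detected only through correlations. The window detects it with information of order $m\ell\delta^4$, which we set to order $\epsilon$. The sector condition leaves room for about $S$ distinct frequencies.

A linear memory can be computed separately on interleaved sets of lags, each of which sees almost none of the correlations. We show that these partial memories must retain order $Sm/\ell\asymp SA^2/\epsilon$ bits. Appendix B gives the full argument. ∎

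## 6 Discussion & conclusion

Two explicit parameters determine the worst-case cost of memory traces in noisy environments. In the regime where any linear memory gains more than a logarithmic factor in (1), a fixed bank of real moving averages achieves essentially the whole gain.

The result has limits. The characterization is over the class $\mathfrak E(\delta,S)$, and an individual environment can be much easier. The readout in Theorem 5.2 is Lipschitz after a fixed linear transformation of the traces, which may be numerically ill-conditioned. We do not claim that the exponents in Corollary 5.3 are optimal. The lower bound uses state-dependent rewards that are not part of the history, and it does not cover gated memories or encoders that combine several observations. Finally, all results concern evaluation. Control would require an analogue of (4) for changing actions.

## A Proofs for the upper bound

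**Proof of Lemma 3.1.** The first claim follows by diagonalization and Cauchy–Schwarz.

For the last claim, let $Q(f,g)=\langle f,g-Pg\rangle$. Decompose the stationary flow $\pi(x)P(x,x')$ into weighted simple cycles. On a cycle of length $n$, the discrete Poincaré inequality gives
$$\Bigl|\sum_if_i(g_i-g_{i+1})\Bigr|\le\frac n4\Bigl(\sum_i(f_i-f_{i+1})^2\sum_i(g_i-g_{i+1})^2\Bigr)^{1/2}.$$
Summing over cycles yields $|Q(f,g)|\le\frac12|\mathcal X|\sqrt{Q(f,f)Q(g,g)}$. Writing $P=a\,\mathrm{Id}+(1-a)P'$ and expanding $\|Pf\|^2$ gives $\mathcal D(f)\ge2aQ(f,f)$. ∎

**Proof of Lemma 4.3.** Consider first one block. For $a=(a_t)_{t<B}$ with $|a_t|\le\delta$, let $p_a=\bigotimes_tq_{a_t}$. We claim that for any random such $a$,
$$\mathrm{KL}(\mathbb Ep_a\,\|\,\mathbb Ep_{\bar a})\le C\|\mathbb E[a-\bar a]\|_*^2+C(B\delta^2)^2.\tag{9}$$

Bound KL by $\chi^2$ and use $1/\mathbb Ep_{\bar a}\le\mathbb E[1/p_{\bar a}]$. It then suffices to bound the squared $L^2(\nu^{\otimes B})$ norm of $(\mathbb Ep_a-\mathbb Ep_{\bar a})/\nu^{\otimes B}$, for each fixed $\nu=q_e$ with $|e|\le\delta$.

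We have $q_{a_t}/\nu=1+g_t$, where $g_t$ has $\nu$-mean zero and
$$g_t=(a_t-e)-\langle\nu,a_t-e\rangle+O(\delta^2).$$
The terms in the expansion of $\prod_t(1+g_t(y_t))$ are orthogonal. Those of degree at least two have total squared norm at most $e^{CB\delta^2}-1-CB\delta^2\le C(B\delta^2)^2$. The same holds for $\bar a$. In the difference, the constant terms cancel, and the averaged linear terms contribute at most $C\|\mathbb E[a-\bar a]\|_*^2+CB\delta^4$. This proves (9).

Let $\mathbb P^{\rm sh}$ be obtained from $\mathbb P_\Theta$ by shuffling the observations uniformly and independently within each block. Condition on $\omega$, and apply (9) with $a$ a random permutation of one block of $\Theta$. Then $\mathbb E[a-\bar a]=0$. Summing over blocks and using convexity gives
$$\mathrm{KL}(\mathbb P^{\rm sh}\|\mathbb P_{\bar\Theta})\le CN(B\delta^2)^2.$$

Given $\beta$ and the symbol counts in each block, $\mathbb P^{\rm sh}$ is a product of uniform laws $u_k$ on orderings. Let $U_k$ consist of $\beta$ and all observations outside $I_k$. Subadditivity of entropy gives
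$$\mathrm{KL}(\mathbb P_\Theta\|\mathbb P^{\rm sh})\le\sum_k\mathbb E\,\mathrm{KL}\bigl(\operatorname{Law}(Y_{I_k}\mid U_k,\text{counts in }I_k)\,\big\|\,u_k\bigr),$$
where $Y_{I_k}$ here denotes the block of observations.

By the chain rule, the $k$th term is at most the expected divergence of $\operatorname{Law}(Y_{I_k}\mid U_k)$ from any exchangeable law depending on $U_k$. With $a$ the $k$th block of $\Theta$, this conditional law is $\mathbb E[p_a\mid U_k]$. We compare it with $\mathbb E[p_{\bar a}\mid U_k]$ using (9). By Jensen's inequality, replacing $U_k$ by $(\beta,Y)$ only increases the expected right side of (9). The triangle inequality for $d_H$ finishes the proof. ∎

**Proof of Lemma 4.4.** Let $T_p$ be the Chebyshev polynomial of degree $p$. Since $p$ is odd, $\mathcal J(s)=(T_p(s)/s)^6$ is a polynomial, and $|T_p(s)|=|\sin(p\arcsin s)|$ on $[-1,1]$. On this interval, $0\le\mathcal J(s)\le s^{-6}$. Also, $\mathcal J(s)\ge cp^6$ for $|s|\le1/(3p)$.

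With $u=e^{-t/m}$ and $u_k=e^{-t_k/m}\in(1/e,1)$, define
$$G_k(t)=\frac{\int_0^u\mathcal J(s-u_k)\,ds}{\int_0^1\mathcal J(s-u_k)\,ds}.$$
This is a polynomial in $u$ of degree at most $6p$ with no constant term. The denominator is at least $cp^5$. Hence $G_k(t)$ differs from $\mathbf 1\{u>u_k\}$ by at most $C(1+p|u-u_k|)^{-5}$.

For $t\le2m$, the claim follows from $|u-u_k|\ge e^{-2}|t-t_k|/m$. For $t>2m$, the integrand in the numerator is bounded by a constant, so $G_k(t)\le Cp^{-5}e^{-t/m}\le C(pt/m)^{-5}$. ∎

**Proof of Corollary 5.3.** We first bound the window error by the information argument of Sharan et al. (2018). The numbers $\iota_m=\mathrm I(y_1;h\mid Y_0,\dots,Y_{m-1})$ are nonincreasing. Their sum is the information between past and future, which is at most $\log|\mathcal X|$. Hence $\iota_m\le\log|\mathcal X|/m$. We claim that in both cases
$$\|v-v_m\|^2\le\frac{\kappa^2\log|\mathcal X|}{2A}.\tag{10}$$

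In case (a), $|v-v_m|$ is at most $\kappa/\delta$ times the total variation distance between the two predictive laws of $y_1$. Pinsker's inequality gives (10).

In case (b), put $\varrho=(1-\gamma)/\delta$ and $R_j=(j\varrho)^{-1}\sum_{t=1}^jr(y_t)$. The mean of $R_j$ given the hidden path lies in a fixed interval of length $\delta$. Given that path, $R_j$ is an average of $j$ independent variables of range at most one. By Hoeffding's lemma, conditionally on the window, $R_j$ is sub-Gaussian with variance proxy $(\delta^2+1/j)/4$.

The chain rule gives $\mathrm I(y_1,\dots,y_j;h\mid Y_0,\dots,Y_{m-1})\le j\iota_m$. By Donsker–Varadhan,
$$\bigl\|\mathbb E[R_j\mid h]-\mathbb E[R_j\mid Y_0,\dots,Y_{m-1}]\bigr\|^2\le\tfrac12(1+j\delta^2)\iota_m.$$
Now $R=\delta^{-1}\sum_jp_jR_j$, where $p_j=(1-\gamma)^2j\gamma^{j-1}$ is a probability distribution with mean at most $2/(1-\gamma)$. Jensen's inequality gives (10).

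Let $A_0=\kappa^2\log|\mathcal X|/\epsilon$, and let $N$ be a sufficiently large multiple of $\lceil SA_0^2/\epsilon\rceil$. If $A_0/\delta^2<N$, a window of length $N$ suffices, and (3) proves the result. Otherwise, choose $m=NB$ with $A\in[A_0,2A_0]$. By (10), the function $f$ constructed in Theorem 5.2 has return error at most $\mathcal R_{\mathcal E}(v)+3\epsilon/4$.

It remains to reduce the entropy. Round $q$ to a point $q'$ of the grid $\{0,\frac1m,\dots,1\}^{\mathcal Y}$. Then $f$ is a 2-Lipschitz function of
$$\Psi_k=\delta\sum_tG_k(t)(Y_t-q'),\qquad k\le N.$$
The splitting used for (8) gives $\mathbb E\|\Psi\|_1=O(NA)$. Clipping each coordinate at a level $O(NA/\epsilon)$ therefore changes $f$ with probability at most $\epsilon/4$. By (2), this increases the return error by at most $\epsilon/8$.

Let $\mathcal F$ contain all $[0,1]$-valued 2-Lipschitz functions of the clipped features, for all grid points $q'$. Each $q'$ contributes a class of entropy $(N/\eta)^{O(N)}$. Taking their union adds at most $|\mathcal Y|\log(m+1)$. ∎

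## B Proof of Theorem 5.4

Since $H_\eta(\mathcal F_\Phi)\ge\log2$, we may assume $m\ge16$. Put $\tau=C_1\epsilon$, where the absolute constant $C_1$ is fixed in Step 1, and define
$$\ell=\max\Bigl\{4,\Bigl\lceil\frac{81\tau}{m\delta^4}\Bigr\rceil\Bigr\},\qquad\alpha=\Bigl(\frac\tau{m\ell}\Bigr)^{1/4},\qquad J=\min\Bigl\{\ell,\Bigl\lfloor\frac{S+1}2\Bigr\rfloor\Bigr\}.$$
For small $\epsilon$, we have $\ell\le m/2$, $\alpha\le\delta/3$ and $\ell\alpha^2\le\sqrt\tau\le1$. Moreover,
$$Jm/\ell\ge c\min\{m,SA^2/\epsilon\}.\tag{11}$$

**The environments.** For $0\le j<J$, the environment $\mathcal E_j$ has states $(\beta,\sigma,\varphi)\in\{0,1\}\times\{\pm1\}\times\mathbb Z_\ell$ and uniform stationary law. At each step, three things happen independently:

- With probability $1/m$, a *reset* redraws $(\beta,\sigma)$ uniformly.
- With probability $1/\ell$, the sign $\sigma$ is redrawn uniformly.
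- The phase $\varphi$ increases by $j$ plus a noise term with Fourier coefficients $\nu_k=1-|\sin(\pi k/\ell)|$.

This noise exists because $1-\sqrt{1-s}$ is a probability generating function, and $\cos^2(\pi k/\ell)$ are the Fourier coefficients of a lazy simple random walk step.

Identify $\mathcal Y$ with $\{\pm1\}$. The observation has mean $\alpha\beta\sigma\cos(2\pi\varphi/\ell)$, so the strength is at most $3\alpha\le\delta$. Take $r=\beta$ and $\gamma=0$, so that $V=\beta$. For any other $\gamma$, an affine change of $r$ gives the same $V$.

The chain is a random walk on an abelian group, so $P$ is normal. Its eigenvalues are $\mu=a\nu_ke^{2\pi\mathrm ijk/\ell}$ with $a\in[0,1]$. They satisfy
$$|1-\mu|\le1-|\mu|+2j(1-\nu_k)\le(1+2j)(1-|\mu|^2).$$
By Lemma 3.1, $\mathcal E_j\in\mathfrak E(\delta,S)$. If $S=1$, only the reversible environment $\mathcal E_0$ is used.

From now on, $\beta$ denotes the bit at time $1$, and $w_t$ denotes the cosine factor at lag $t$.

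**Segments.** Resets and sign redraws cut the lags into *segments*. A segment is *current* if no reset separates it from time $1$. Fix a large integer $D$. A current segment is *good* if it starts at a lag below $Dm$ and has length at most $D\ell$. Constants denoted by $C$ do not depend on $D$.

A current segment starts at lag $t\ge1$ with probability at most $e^{-t/m}/\ell$. An arbitrary segment starts there with probability at most $2/\ell$. Given its start, the length $|s|$ of a segment $s$ is geometric with mean at most $\ell$. Therefore
$$\mathbb E\sum_{\text{current}}|s|^2\le Cm\ell,\qquad\mathbb E\sum_{\substack{\text{current,}\\\text{not good}}}|s|^2\le\frac{Cm\ell}D,\qquad\mathbb E\sum_{\text{start}<2Dm}|s|^2\le CDm\ell.\tag{12}$$
The number of current segments is dominated by a geometric variable with mean $O(m/\ell)$. Its $L^2$ norm is thus at most $Cm/\ell$.

Let $\Xi$ consist of the reset and redraw times, the phase path, and the bits before the last reset. It is independent of $\beta$. Let $\mathbb P$ and $\mathbb Q$ be the laws given $\Xi$ and $\beta=1$ or $\beta=0$, respectively. Under both laws, the segments are independent. Let $\mathbb U$ be the uniform law on observations.

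Consider a set $T$ of lags inside one segment whose bit is $1$, and put $\rho_T=|T|\alpha^2$. Given the sign $\sigma$, these observations have density
$$\prod_{t\in T}(1+\sigma\alpha w_tY_t)=\Lambda^++\sigma\Lambda^-$$
relative to $\mathbb U$, where $\Lambda^+$ and $\Lambda^-$ are the even and odd parts. Orthogonality of monomials gives
$$\mathrm{KL}(\Lambda^+\mathbb U\,\|\,\mathbb U)\le\log\cosh\rho_T\le\rho_T^2/2,\tag{13}$$
and this divergence is zero if $|T|\le1$.

Let $L=\alpha\sum_{t\in T}w_tY_t$, and let $\hat\sigma=\Lambda^-/\Lambda^+$ be the posterior mean of the sign. If $\rho_T\le1$, then
$$\mathbb E_{\mathbb U}(\Lambda^--L)^2\le\sinh\rho_T-\rho_T\le\rho_T^3,\qquad\mathbb E_{\mathbb P}\hat\sigma^4\le C\rho_T^2.\tag{14}$$
For the last bound, note that $\hat\sigma=\tanh\sum_t\operatorname{artanh}(\alpha w_t)Y_t$. Given $\sigma$, the summands are independent, of size $O(\alpha)$, and have total mean $O(\rho_T)$.

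**Step 1: what the window achieves.** For lags $t,t'<m$ with $0<|t-t'|\le\ell$, let $c_{tt'}=\cos(2\pi j(t-t')/\ell)$. Put $Z=\sum c_{tt'}Y_tY_{t'}$. For $t<t'$,
$$\operatorname{Cov}(\beta,Y_tY_{t'})=\frac{\alpha^2}8\Bigl(1-\frac1m\Bigr)^{t'+1}\Bigl(\bigl(1-\tfrac1\ell\bigr)\nu_1\Bigr)^{t'-t}c_{tt'}.$$
Both powers are bounded below by absolute constants, and $\sum c_{tt'}^2\ge m\ell/2$. Hence $\operatorname{Cov}(\beta,Z)\ge cm\ell\alpha^2$.

Split each $Y_t$ into its mean given the hidden path and centered noise. The terms of $Z$ that are quadratic, linear and constant in the noise give
$$\mathbb EZ^2\le C(m\ell+m\ell^2\alpha^2+m^2\ell^2\alpha^4)\le Cm\ell.$$
By Cauchy–Schwarz, $\operatorname{Var}(v_m)\ge c_1\tau$ for an absolute constant $c_1$. We fix $C_1=8/c_1$. Pinsker's inequality, (12) and (13) bound the variance from above, so
$$8\epsilon\le\operatorname{Var}(v_m)\le\operatorname{Var}(v)\le\tfrac14\mathbb E\,\mathrm{KL}(\mathbb P_h\|\mathbb Q_h)\le C\tau.\tag{15}$$

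**Step 2: from a linear memory to short messages.** The range of $\Phi$ is totally bounded. Take a maximal $3\eta$-separated subset, and denote its size by $e^b$. Every assignment of the values $0$ and $3\eta$ to its points extends to a 1-Lipschitz readout. Hence
$$b\le\log H_\eta(\mathcal F_\Phi)+1.\tag{16}$$

Divide the lags below $2Dm$ into groups $1,\dots,D$ by their residue modulo $D$. Put all remaining lags in group $0$. For each group $i$, replace all observations outside it by $+1$, apply $\Phi$, and round to the separated set. Call the result $M_i$.

By linearity, $M=(M_0,\dots,M_D)$ determines $\Phi(h)$ to within $3(D+1)\eta$. By the hypothesis and (15), each $\mathcal E_j$ admits an $f\in\mathcal F_\Phi$ with
$$\|f-v\|^2\le\operatorname{Var}(v)-5\epsilon\le C\epsilon.$$
If $\eta/\sqrt\epsilon$ is sufficiently small in terms of $D$, some function $\hat f$ of $M$ therefore satisfies $\|\hat f-v\|^2\le\operatorname{Var}(v)-4\epsilon$. Thus $\operatorname{Var}(\mathbb E[\beta\mid M])\ge4\epsilon$, and Pinsker's inequality gives
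$$\mathrm I(\beta;M)\ge c_1\tau\quad\text{in every }\mathcal E_j.\tag{17}$$

**Step 3: the information must come from correlations between groups.** Let $Y^\circ$ be all observations outside the good segments. It determines $M_0$. Under $\mathbb Q$, the other messages are independent given $Y^\circ$. The chain rule yields
$$2\,\mathrm I(\beta;M)\le\mathbb E\Bigl[\mathrm{KL}(\mathbb P_{Y^\circ}\|\mathbb Q_{Y^\circ})+\sum_{i=1}^D\mathrm{KL}(\mathbb P_{M_i|Y^\circ}\|\mathbb Q_{M_i|Y^\circ})+\sum_{i=1}^D\mathrm I_{\mathbb P}(M_i;M_{<i}\mid Y^\circ)\Bigr].\tag{18}$$

By (12) and (13), the first term contributes at most $C\tau/D$. A group that meets a segment $s$ at least twice contains at most $2|s|/D$ of its lags. By data processing and (13), the second term also contributes at most $C\tau/D$.

For the third term, fix $i$ and order the good segments. Write $Y_s^i$ for the observations of segment $s$ in group $i$, and $Y_s^{-i}$ for its other observations. Let $Y_{<s}$ be the observations in earlier good segments. Let $U_s$ consist of $M_i$ and the group-$i$ part of $(Y^\circ,Y_{<s})$. Then
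$$\mathrm I_{\mathbb P}(M_i;M_{<i}\mid Y^\circ)\le\sum_s\mathrm I_{\mathbb P}(M_i,Y^\circ,Y_{<s};Y_s^{-i})=\sum_s\mathrm I_{\mathbb P}(U_s;Y_s^{-i}).$$
The equality holds because, given its group-$i$ part, the rest of $(Y^\circ,Y_{<s})$ is independent of $(M_i,Y_s^{-i})$.

Let $\sigma_s$ be the sign of segment $s$, and put $g_s=\mathbb E_{\mathbb P}[\sigma_s\mid U_s]$. Given $U_s$, the density of $Y_s^{-i}$ is $\Lambda^++g_s\Lambda^-$. Put $\rho=D\ell\alpha^2\le D\sqrt\tau$, which is at most one for small $\epsilon$. Bounding KL by $\chi^2$ and using (14),
$$\mathrm I_{\mathbb P}(U_s;Y_s^{-i})\le\mathbb E_{\mathbb P}g_s^2\cdot\mathbb E_{\mathbb P}\hat\sigma^2\le C\rho\,\mathbb E_{\mathbb P}g_s^2.\tag{19}$$

**Step 4: a short message says little about the signs.** Let $\Lambda^-$ and $L$ now refer to $Y_s^i$. Let $\Lambda'$ be the $\mathbb P$-density of the other observations in group $i$. Put $\Gamma=\alpha^4\sum_{\text{start}<2Dm}|s'|^2$, so that $\mathbb E\Gamma\le CD\tau$ by (12). By (13) and Pinsker's inequality, $\mathbb E_{\mathbb U}|\Lambda'-1|\le\sqrt\Gamma$. Independence under $\mathbb U$ and (14) give
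$$\mathbb E_{\mathbb P}|g_s|=\mathbb E_{\mathbb U}\bigl|\mathbb E_{\mathbb U}[\Lambda^-\Lambda'\mid U_s]\bigr|\le\mathbb E_{\mathbb U}\bigl|\mathbb E_{\mathbb U}[L\mid U_s]\bigr|+\rho^{3/2}+\sqrt{\rho\Gamma}.\tag{20}$$

Put $\mu_t=\mathbb E_{\mathbb U}[Y_t\mid U_s]$ for the lags of $Y_s^i$. Given the reset and redraw times, these functions depend neither on $j$ nor on the phase path. Couple the environments by writing the phase at lag $t$ as $\varphi_t^0-jt$, where $\varphi^0$ is the phase path of $\mathcal E_0$. A good segment meets each residue class modulo $\ell$ at most $D$ times. Parseval's identity therefore gives
$$\sum_{j<J}\bigl(\mathbb E_{\mathbb U}[L\mid U_s]\bigr)^2\le\alpha^2\sum_{j\in\mathbb Z_\ell}\Bigl|\sum_t\mu_te^{2\pi\mathrm i(\varphi^0_t-jt)/\ell}\Bigr|^2\le\rho\sum_t\mu_t^2.\tag{21}$$
By Pinsker's inequality, independence under $\mathbb U$ and the chain rule,
$$\sum_s\sum_t\mathbb E_{\mathbb U}\mu_t^2\le2\sum_s\mathrm I_{\mathbb U}(U_s;Y_s^i)\le2b.\tag{22}$$

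Let $\mathsf A$ denote the operation of taking the $\mathbb P$-expectation, summing over good segments, and averaging over $\Xi$ and $j$. It is a measure of total mass at most $Cm/\ell$. By (20)–(22) and Cauchy–Schwarz,
$$\mathsf A|g|\le C\frac m\ell\sqrt\rho\,\zeta,\qquad\zeta\doteq\sqrt{\frac{b\ell}{Jm}}+D\sqrt\tau.$$

Since $g_s$ is a conditional expectation of $\mathbb E_{\mathbb P}[\sigma_s\mid Y_s^i]$, (14) gives $\mathsf Ag^4\le C(m/\ell)\rho^2$. By Hölder's inequality,
$$\mathsf Ag^2\le(\mathsf A|g|)^{2/3}(\mathsf Ag^4)^{1/3}\le C\frac m\ell\rho\,\zeta^{2/3}.$$
Use (19), sum over the $D$ groups, and note that $(m/\ell)\rho^2=D^2\tau$. On average over $j$, the third term of (18) is then at most $CD^3\tau\zeta^{2/3}$.

**Conclusion.** Averaging (17) and (18) over $j$ gives
$$c_1\le C/D+CD^3\zeta^{2/3}.$$
Choose $D$ so that $C/D\le c_1/2$. Then $\zeta$ is bounded below by an absolute constant. For sufficiently small $\epsilon$, the term $D\sqrt\tau$ is at most half of that constant, so $b\ge cJm/\ell$. Together with (11) and (16), this proves the theorem. ∎
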